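# Random Slopes and the Strong Convergence of Multiple Ergodic Averages in $L(\log L)^{1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{X_k\}$ be a stationary ergodic sequence with mean $\mu$, and let $U_1,U_2,\ldots$ be independent Uniform$(0,1)$ variables, independent of the sequence. Then $X_{\lfloor nU_1\rfloor},\ldots,X_{\lfloor nU_m\rfloor}$ is a bootstrap sample, drawn with the same random numbers for every $n$. We prove that the averages over $n$ of the products $X_{\lfloor nU_1\rfloor}\cdots X_{\lfloor nU_m\rfloor}$ converge almost surely to $\mu^m$ whenever $\mathbb E(|X_0|(\log^+|X_0|)^{1/2})<\infty$, and that for every $m\ge2$ the exponent $1/2$ cannot be lowered. The convergence extends to $m$ arbitrarily dependent stationary sequences, and hence, for almost all slopes, to multiple ergodic averages of transformations that need not commute. We also obtain a strong law for bounded statistics of bootstrap samples of arbitrary size, when the data take finitely many values, or when the data are in $L^{2,1}$ and the statistics satisfy a Lipschitz condition.

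## 1. Introduction

Let $\{X_k\}_{k=0}^\infty$ be a strictly stationary sequence of integrable random variables. By Birkhoff's theorem the sample means $\overline\mu_n:=n^{-1}\sum_{k<n}X_k$ have an almost sure (a.s.) limit $\overline\mu_\infty$, which equals $\mu:=\mathbb E(X_0)$ if the sequence is ergodic. Throughout, $U_1,U_2,\ldots$ are independent Uniform$(0,1)$ variables, independent of all the data. Given the data, the entries of the *row*

$$\mathbf Y_n(m):=\big(X_{\lfloor nU_1\rfloor},\ldots,X_{\lfloor nU_m\rfloor}\big)$$

are independent draws from the first $n$ observations, so the row is a bootstrap sample in the sense of Efron [11]. This realization of all the bootstrap samples by one stored list of random numbers is the single-sequence model of Csörgő and Wu [8].

Strong laws for the bootstrap such as those in [4] and [2] make no use of the joint distribution of the rows; see the survey [7]. Csörgő and Wu studied that distribution, guided by the idea that the rows should be asymptotically independent although the random numbers are reused. They justified this for independent data, small samples and sparse subsequences of $n$, where different rows have few observations in common. For dependent data even disjoint rows need not be independent. We ask whether the full sequence of rows still obeys the law of large numbers, and how much integrability this requires. For ergodic data the basic case is

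$$\frac1M\sum_{n=1}^M X_{\lfloor nU_1\rfloor}\cdots X_{\lfloor nU_m\rfloor}\xrightarrow{\text{a.s.}}\mu^m\qquad\text{as }M\to\infty. \tag{1.1}$$

If the rows were independent samples from the distribution of $X_0$, a finite mean would suffice.

The left side of (1.1) is also a multiple ergodic average, and for fixed slopes the integrability question is a difficult one. Bourgain [5] proved that $M^{-1}\sum_{n\le M}f(T^nx)g(T^{2n}x)$ converges almost everywhere for bounded $f$ and $g$. Lacey's maximal inequality [17] (see also [10]) extends this to $f\in L^p$ and $g\in L^q$ with $p,q>1$ and $1/p+1/q<3/2$. Assani and Buczolich [3] showed that convergence fails for $p=q=1$. With three factors it already fails in $L^p$ for some $p>1$, as Demeter [9] showed.

For any number of bounded factors, convergence is known for commuting transformations along polynomials of distinct degrees [16], and the recent preprint [19] obtains it for the powers of a mixing transformation. Frantzikinakis, Lesigne and Wierdl [13] obtained pointwise theorems by choosing the iterates with infinitely many independent coin tosses. They also showed that, without commutativity, convergence can fail along any two injective sequences. Positive results for bounded functions without commutativity include those for cubic and shifted polynomial averages [6] and for flows run at different orders of growth [12].

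We show that for random slopes the question has an exact answer on the logarithmic scale. For every $m\ge2$, the condition

$$\mathbb E\big(|X_0|(\log^+|X_0|)^\gamma\big)<\infty$$

implies (1.1) for all stationary ergodic sequences *if and only if $\gamma\ge1/2$*. Thus the threshold does not depend on the number of factors, whereas Hölder's inequality would suggest $m$ moments. The sufficiency holds even if the $m$ factors come from different stationary sequences with an arbitrary joint distribution.

Section 2 shows that the dilates of a typical path of any bounded stationary process are nearly orthogonal. No mixing is needed for this. Section 3 contains the main theorem and the counterexample. Section 4 returns to the bootstrap and treats general statistics, including those of rows whose length grows arbitrarily fast. All our results concern averages over $n$; we do not address the conjectures in [8] on individual bootstrap means. Open questions are collected in Section 5. Each of Sections 2–4 begins with its theorems and ends with their proofs.

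## 2. The near orthogonality of the dilates of a stationary path

The letter $N$ always ranges over $\mathbb D:=\{1,2,4,\ldots\}$, and $C,c$ denote positive constants that may change from line to line. After enlarging the probability space we may assume that every stationary sequence is indexed by $\mathbb Z$, and that $V$ is a further Uniform$(0,1)$ variable, independent of everything else.

A *stationary process* is a jointly measurable real process $F(y)$, $y\in\mathbb R$, whose distribution is invariant under shifts. The main example is $F(y)=X_{\lfloor y+V\rfloor}$. We write $\|F\|_2:=(\mathbb EF(0)^2)^{1/2}$, while $|\cdot|_2$ is the $L^2$ norm with respect to Lebesgue measure.

For a function $\chi$ put $\chi_r(y):=r^{-1}\chi(y/r)$. Fix a smooth even function $\phi$, supported in $[-1,1]$, with $0\le\phi\le1$ and $\int\phi=1$, and let $P_rg:=g*\phi_r$.

Call a measure $\nu$ on $[1/2,1]$ *$\kappa$-spread* if its total mass is at most 1 and $\nu(I)\le\max(|I|,\kappa)$ for every interval $I$. Define a seminorm by

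$$[g]_{N,\nu}^2:=\sup\bigg\{\int_0^1\Big(\int b(t)\,g(Ntu)\,d\nu(t)\Big)^2du\ :\ \int b^2\,d\nu\le1\bigg\}.$$

It is small when the functions $u\mapsto g(Ntu)$ are nearly orthogonal for different $t$.

**Theorem 2.1.** *Let $F$ be a bounded stationary process, $R\in\mathbb D$ and $H\ge1$. There are random variables $\Theta_N$ with*

$$\sum_N\mathbb E\,\Theta_N^2\le CR^{-1/4}(1+\log H)^2\,\|F\|_2^2,$$

*where $C$ is absolute, such that almost surely*

$$[F-P_{N/R}F]_{N,\nu}\le\Theta_N$$

*for all $N$ and all $1/R$-spread measures $\nu$ that have a density bounded by $H$.*

Two features will be essential. The measure $\nu$ and the weight $b$ may be chosen after the path has been seen, and the height $H$ enters only through its logarithm.

The second theorem is a discrete version. For a sequence $x=\{x_k\}$ and $N\ge2$, let

$$\rho_N(x)^2:=\sup\bigg\{\operatorname{Var}\Big(\frac1N\sum_{N/2<n\le N}b_n\,x_{\lfloor nU_1\rfloor}\Big)\ :\ \frac1N\sum_{N/2<n\le N}b_n^2\le1\bigg\},$$

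where the variance is taken with respect to $U_1$ alone.

**Theorem 2.2.** *For every bounded stationary sequence $X=\{X_k\}$,*

$$\sum_{N\ge2}\mathbb E\,\rho_N(X)^2\le C\operatorname{Var}(X_0),$$

*where $C$ is absolute.*

Some assumption like stationarity is needed: for $x_k=\cos\log(k+1)$ the numbers $\rho_N(x)$ do not even tend to zero. Stationarity allows us to average over the centre of the dilation. Dilations and shifts together generate the affine group, and the first lemma rests on the Plancherel identity for that group, familiar from the continuous wavelet transform [14].

**Lemma 2.3.** *Let $(K,\Gamma)$ be a jointly stationary pair of processes with smooth paths, let $w_1,w_2$ be smooth functions supported in $[0,2]$, and put*

$$e(\beta):=(\beta-1)\int w_1(y)w_2(\beta y)K(y)\Gamma'(\beta y)\,dy,\qquad 1/2\le\beta\le2.$$

*Then $\mathbb E|e|_2\le C\|K\|_2\|\Gamma\|_2^{1/2}(\|\Gamma\|_2+\|\Gamma'\|_2)^{1/2}$, where $C$ depends only on $w_1$ and $w_2$.*

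**Proof.** Define $e_h$ in the same way from the paths $K(h+\cdot)$ and $\Gamma(h+\cdot)$. By stationarity and the Cauchy–Schwarz inequality,

$$\mathbb E|e|_2\le\mathbb E\Big(\int_0^1|e_h|_2^2\,dh\Big)^{1/2}.$$

Let $k:=K\mathbf 1_{[0,3]}$ and $g:=\chi\Gamma$, where $\chi$ is smooth, compactly supported and equal to 1 near $[0,3]$. With $W_\beta(y):=w_1(y)w_2(\beta y)$ we have, for $0\le h\le1$,

$$e_h(\beta)=(\beta-1)\int W_\beta(z-h)\,k(z)\,g'\big(\beta z+(1-\beta)h\big)\,dz.$$

The Fourier transform of $W_\beta$ is $O((1+\theta^2)^{-1})$, uniformly in $\beta$. Hence

$$|e_h(\beta)|\le C|\beta-1|\int\frac{|Z_\theta(\beta,(1-\beta)h)|}{1+\theta^2}\,d\theta,\qquad Z_\theta(\beta,\tau):=\int e^{i\theta z}k(z)g'(\beta z+\tau)\,dz.$$

Applying Plancherel's theorem in $\tau$, and then integrating in $\beta$, we get

$$\int_0^\infty\!\!\int|Z_\theta|^2\,d\tau\,d\beta=\frac1{2\pi}\int\xi^2|\hat g(\xi)|^2\int_0^\infty|\hat k(-\theta-\beta\xi)|^2\,d\beta\,d\xi\le|k|_2^2\int|\xi||\hat g(\xi)|^2\,d\xi.$$

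The right side is at most $C|k|_2^2|g|_2|g'|_2$. Now substitute $\tau=(1-\beta)h$, whose Jacobian is absorbed by the factor $(\beta-1)^2$. Minkowski's inequality gives

$$\Big(\int_0^1|e_h|_2^2\,dh\Big)^{1/2}\le C|k|_2|g|_2^{1/2}|g'|_2^{1/2},$$

and Hölder's inequality finishes the proof. □

**Lemma 2.4.** *Let $\Gamma$ be a stationary process with smooth paths, let $G:=\Gamma'$ and $\lambda>0$, and suppose that*

$$\sigma^2:=\lambda^2\|\Gamma\|_2^2+\|G\|_2^2+\lambda^{-2}\|G'\|_2^2<\infty.$$

*There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C\sigma^2$ such that $[G]_{1,\nu}^2\le\kappa^{1/4}\,\Xi$ for all $\kappa\ge1/\lambda$ and all $\kappa$-spread $\nu$.*

**Proof.** It suffices to prove this with the integral in $u$ restricted to $[1/2,1]$. Indeed, the restricted statement applies to $2^i\Gamma(2^{-i}\cdot)$ with parameters $2^{-i}\lambda$ and $2^i\kappa$ and the same $\sigma$. It bounds the contribution of $[2^{-i-1},2^{-i}]$ by $2^{-i}(2^i\kappa)^{1/4}\Xi_i$, and we sum over $i\ge0$.

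Let $w$ be smooth, supported in $[0,2]$ and equal to 1 on $[1/4,1]$. Put $f:=wG$ and, for $1/2\le\beta\le2$,

$$q(\beta):=\int f(y)f(\beta y)\,dy,\qquad d(\beta):=(\beta-1)q(\beta).$$

The kernel $\int_0^\infty f(tu)f(t'u)\,du=t^{-1}q(t'/t)$ is symmetric in $t$ and $t'$. Using $2|b(t)b(t')|\le b(t)^2+b(t')^2$, we obtain for $\int b^2d\nu\le1$ that

$$\int_{1/2}^1\Big(\int b(t)G(tu)\,d\nu(t)\Big)^2du\le2\sup_t\int|q(t'/t)|\,d\nu(t'). \tag{2.1}$$

Since $|q|\le\sqrt2\,|f|_2^2$ and $\mathbb E|f|_2^2\le C\sigma^2$, this settles the case $\kappa\ge1$.

Now let $1/\lambda\le\kappa<1$. The points $t'$ with $|t'/t-1|\le\kappa^{1/4}$ have measure at most $2\kappa^{1/4}$, so they contribute at most $C\kappa^{1/4}|f|_2^2$ to (2.1). For the other points, divide $[1/2,2]$ into intervals $I$ of length between $1/(2\lambda)$ and $1/\lambda$. For each of them $\nu(tI)\le\kappa$ and

$$\sup_Id^2\le C\int_I\big(\lambda d^2+\lambda^{-1}d'^2\big).$$

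The contribution of these points is therefore at most

$$2\kappa^{-1/4}\Big(\int d(t'/t)^2\,d\nu(t')\Big)^{1/2}\le C\kappa^{1/4}S,\qquad S:=\lambda^{1/2}|d|_2+\lambda^{-1/2}|d'|_2.$$

Lemma 2.3 with $K=G$ gives $\mathbb E|d|_2\le C\lambda^{-1/2}\sigma^2$. Further,

$$d'(\beta)=q(\beta)+(\beta-1)\int yw(y)G(y)\big\{w'(\beta y)G(\beta y)+w(\beta y)G'(\beta y)\big\}\,dy.$$

Lemma 2.3, applied to the pairs $(G,\Gamma)$ and $(G,G)$, shows that $\mathbb E|d'|_2\le C\lambda^{1/2}\sigma^2$. Thus $\Xi:=C(|f|_2^2+S)$ has the required properties. □

**Proof of Theorem 2.1.** The function $\psi:=\phi_{1/2}-\phi$ is even and has integral zero, so $\Psi(y):=\int_0^y\psi$ is odd and compactly supported. The Fourier transforms of $\Psi$, $\psi$ and $\psi'$ vanish at zero and decrease rapidly. Integration against the spectral measure of $F$ therefore gives

$$\sum_{r\in2^{\mathbb Z}}\sigma_r^2\le C\|F\|_2^2,\qquad\text{where }\ \sigma_r^2:=\|F*\Psi_r\|_2^2+\|F*\psi_r\|_2^2+\|F*(\psi')_r\|_2^2.$$

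For $\lambda\in\mathbb D$ and $r=N/\lambda$, apply Lemma 2.4 to $\Gamma(y)=\lambda^{-1}(F*\Psi_r)(Ny)$. Here $G(y)=(F*\psi_r)(Ny)$ and $\sigma=\sigma_r$. The resulting variables $\Xi_{N,\lambda}$ satisfy $\sum_N\mathbb E\,\Xi_{N,\lambda}\le C\|F\|_2^2$ for each $\lambda$.

Let $\nu$ be as in the theorem and $\lambda\ge R$. We may use Lemma 2.4 for $\nu$ with $\kappa=1/R$. We may also use it for $\nu/H$ with $\kappa=1/\lambda$, and $[g]_{N,\nu}=H^{1/2}[g]_{N,\nu/H}$. Since

$$F-P_{N/R}F=\sum_{\lambda\in\mathbb D,\ \lambda\ge R}F*\psi_{N/\lambda}$$

almost everywhere, with bounded partial sums, we can take

$$\Theta_N:=\sum_{\lambda\in\mathbb D,\ \lambda\ge R}\min\big(R^{-1/8},H^{1/2}\lambda^{-1/8}\big)\,\Xi_{N,\lambda}^{1/2}.$$

The coefficients add up to at most $CR^{-1/8}(1+\log H)$. Minkowski's inequality in $L^2(\Omega\times\mathbb D)$ completes the proof. □

**Proof of Theorem 2.2.** We may assume that $\mathbb EX_0=0$ and $\mathbb EX_0^2=1$. Put $F_0(y):=X_{\lfloor y\rfloor}$ and $F:=F_0(\cdot+V)$. For a function $g$, define the seminorm $\rho_N(g)$ with $g(nU_1)$ in place of $x_{\lfloor nU_1\rfloor}$, so that $\rho_N(X)=\rho_N(F_0)$.

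For $0<\delta\le1$, let $\nu_\delta$ have density $1/(2\delta)$ on the intervals $((n-\delta)/N,n/N]$, $N/2<n\le N$, and density zero elsewhere. This measure is $1/N$-spread. For any function $\tilde g$ and constant $a$,

$$\rho_N(g)\le2[\tilde g-a]_{N,\nu_\delta}+2\Big(\int_0^1\!\!\int\big\{g(\lceil Nt\rceil u)-\tilde g(Ntu)\big\}^2\,d\nu_\delta(t)\,du\Big)^{1/2}. \tag{2.2}$$

Choose $R\in\mathbb D$ with $\sqrt N\le R<2\sqrt N$, and let $r:=N/R\ge1$. Note that $\mathbb E\{(P_rF_0)'(y)^2\}\le C/r^2$ for every $y$. We estimate $\rho_N(P_rF_0)$ and $\rho_N(F_0-P_rF_0)$ separately.

First take $g=P_rF_0$, $\tilde g=P_rF$, $a=P_NF(0)$ and $\delta=1$. The last term of (2.2) has second moment at most $C/r^2\le C/N$. Moreover,

$$\tilde g-a=(F-P_NF)-(F-P_rF)+\big(P_NF-P_NF(0)\big).$$

By Theorem 2.1, the second moments of the seminorms of the first summand have a bounded sum over $N$, and those of the second are at most $CN^{-1/8}$. For the third, the Cauchy–Schwarz inequality gives the bound

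$$\sup_{0\le y\le N}\mathbb E\{P_NF(y)-P_NF(0)\}^2\le\int(N\xi)^2|\hat\phi(N\xi)|^2\,d\varsigma(\xi),$$

where $\varsigma$ is the spectral measure of $F$. This also has a bounded sum over $N$.

Next take $g=F_0-P_rF_0$, $\tilde g=F-P_rF$, $a=0$ and $\delta=N^{-1/16}$. The left side of (2.2) is independent of $V$, so we may compute its second moment conditionally on $V\le\delta$. By Theorem 2.1, the first term on the right then contributes at most $C\delta^{-1}N^{-1/8}\log^2N$.

In the second term, with $n=\lceil Nt\rceil$, the points $nu$ and $Ntu+V$ differ by at most $\delta$. They have the same integer part unless $nu$ is within $\delta$ of an integer, and such $u$ have measure at most $2\delta$. Together with the bound on $(P_rF_0)'$, this shows that the second term contributes at most $C\delta$. The total, $CN^{-1/16}\log^2N$, is summable over $\mathbb D$. □

## 3. Averages of products along random slopes

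In the main theorem each sequence is stationary by itself. Nothing is assumed about their joint distribution, not even joint stationarity.

**Theorem 3.1.** *Let $\{X_k^{(1)}\},\ldots,\{X_k^{(m)}\}$ be stationary sequences on the same probability space, with Birkhoff limits $\overline\mu_\infty^{(1)},\ldots,\overline\mu_\infty^{(m)}$. If $\mathbb E\big(|X_0^{(j)}|(\log^+|X_0^{(j)}|)^{1/2}\big)<\infty$ for every $j$, then*

$$\frac1M\sum_{n=1}^M\prod_{j=1}^mX^{(j)}_{\lfloor nU_j\rfloor}\xrightarrow{\text{a.s.}}\prod_{j=1}^m\overline\mu^{(j)}_\infty.$$

In particular, let $T_1,\ldots,T_m$ be any measure-preserving transformations of a probability space, with invariant $\sigma$-fields $\mathscr I_1,\ldots,\mathscr I_m$, and let $f_1,\ldots,f_m\in L(\log L)^{1/2}$. By Fubini's theorem, for almost every $(u_1,\ldots,u_m)\in(0,1)^m$,

$$\frac1M\sum_{n=1}^M\prod_{j=1}^mf_j\big(T_j^{\lfloor nu_j\rfloor}x\big)\to\prod_{j=1}^m\mathbb E(f_j\mid\mathscr I_j)(x)\quad\text{for almost every }x.$$

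The null set of slopes may depend on the transformations and the functions.

The exponent cannot be improved, even for a single ergodic sequence.

**Theorem 3.2.** *There is a stationary ergodic sequence $\{X_k\}$ with $X_0\ge1$ and $\mathbb E(X_0(\log X_0)^\gamma)<\infty$ for every $\gamma\in(0,1/2)$ such that, for every $m\ge2$,*

$$\limsup_{M\to\infty}\frac1M\sum_{n=1}^MX_{\lfloor nU_1\rfloor}\cdots X_{\lfloor nU_m\rfloor}=\infty\quad\text{almost surely}.$$

The following rough picture explains the exponent. Two factors of heights $e^\ell\le e^{\ell'}$ can reinforce each other on only about $\ell+\log\ell'$ dyadic time scales. This is at most of order $\sqrt{\ell\ell'}$, so the two largest factors can share the loss and the others pay nothing. The counterexample shows that, when $\ell=\ell'$, reinforcement on $\ell^{1-o(1)}$ scales does occur.

For bounded sequences Theorem 3.1 follows quickly from Theorem 2.2 and the first lemma below. The main work is the uniform integrability in Lemma 3.5. Its proof uses a decomposition of Calderón–Zygmund type and balances an $L^2$ gain against logarithmically many $L^1$ estimates, a familiar scheme in harmonic analysis near $L^1$; *cf.* [20].

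**Lemma 3.3.** *If $\xi_1,\xi_2,\ldots$ are uniformly bounded random variables and*

$$\sum_{N\ge2}\ \max_{I\subset(N/2,N]}\mathbb E\Big(\frac1N\sum_{n\in I}\xi_n\Big)^2<\infty,$$

*then $M^{-1}\sum_{n\le M}\xi_n\to0$ almost surely.*

**Proof.** Fix $k\in\mathbb D$ and divide each $(N/2,N]$ into $k$ equal intervals. Almost surely, the sums over these intervals are all $o(N)$. By boundedness, $\limsup_M|M^{-1}\sum_{n\le M}\xi_n|\le C/k$. Let $k\to\infty$. □

Write $A_Ng:=(4N)^{-1}\int_{-2N}^{2N}g$. Given $g\ge0$, $a>0$ and $R\in\mathbb D$, divide $[-2N,2N)$ into $4R$ intervals of length $N/R$. Call such an interval *heavy* if the average of $g$ over it exceeds $2a$. Let $g^\sharp_N$ be the restriction of $g$ to the heavy intervals and $g_N^\flat$ its restriction to the others, both extended by zero.

**Lemma 3.4.** *If $g$ is a nonnegative integrable stationary process, then*

$$\mathbb E\Big(\mathbf 1\{\sup_NA_Ng\le a\}\sum_NA_Ng_N^\sharp\Big)\le2\log_2(4R)\,\mathbb Eg(0).$$

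**Proof.** Put $e(r):=\mathbb E(r^{-1}\int_0^rg-a)^+$. By convexity and stationarity, $0\le e(2r)\le e(r)\le\mathbb Eg(0)$. Let $g_I$ be the average of $g$ over $I$, and let

$$Z_N:=\frac1{4R}\sum_I(g_I-a)^+-(A_Ng-a)^+,$$

where the sum is over the $4R$ intervals. Then $Z_N\ge0$ by convexity, and $\mathbb EZ_N=e(N/R)-e(4N)$. By telescoping, $\sum_N\mathbb EZ_N\le\log_2(4R)\,\mathbb Eg(0)$. If $A_Ng\le a$, then $A_Ng_N^\sharp\le2Z_N$, because $x\le2(x-a)$ for $x>2a$. □

**Lemma 3.5.** *Let $F_1,\ldots,F_m$ be nonnegative stationary processes, together independent of $(U_1,\ldots,U_m)$, such that $\mathbb E\big(F_j(0)(\log^+F_j(0))^{1/2}\big)<\infty$ for every $j$. Put*

$$\mathscr R_N(K):=\int_{1/2}^1\mathbf 1\Big\{\max_jF_j(NtU_j)>K\Big\}\prod_{j=1}^mF_j(NtU_j)\,dt.$$

*Then $\sup_N\mathscr R_N(K)\to0$ almost surely as $K\to\infty$.*

**Proof.** Let $H_{-1}:=0$ and, for $s\ge0$,

$$H_s:=2^{2^s},\qquad F_j^s:=F_j\mathbf 1\{H_{s-1}<F_j\le H_s\},\qquad\varepsilon_s:=\sum_j\mathbb EF_j^s(0).$$

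The moment condition says that

$$\sum_s2^{s/2}\varepsilon_s<\infty. \tag{3.1}$$

By the ergodic theorem, the events

$$\Omega_L:=\Big\{A_N\Big(\sum_s2^{s/2}F_j^s\Big)\le L\text{ for all }j\text{ and }N\Big\}$$

increase to an event of probability one as $L\to\infty$. We fix $L\ge1$, argue on $\Omega_L$, and let constants depend on $L$ and $m$.

We use induction on $m$. If $m=1$, then $\mathscr R_N(H_{s_0})\le4L2^{-s_0/2}/U_1$, which proves the claim.

Let $m\ge2$. Classify the points $t$ according to which factor is the largest and which is the second largest. All cases are alike, so suppose these are the first and the second factor, and put $\Pi(t):=\prod_{j\ge3}F_j(NtU_j)$. The contribution of such $t$ to $\mathscr R_N(H_{s_0})$ is at most

$$\sum_{s>s_0}\ \sum_{s'\le s}\ \int_{1/2}^1F_1^s(NtU_1)\,F_2^{s'}(NtU_2)\,\min\big(\Pi(t),H_{s'}^m\big)\,dt. \tag{3.2}$$

Fix $s'\le s$, and write

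$$g:=F_1^s,\qquad f:=F_2^{s'},\qquad b:=\min(\Pi,H_{s'}^m),\qquad R:=(4^sH_{s'}^{m+1})^8,\qquad r:=N/R.$$

Then

$$\log_2(4R)\le C(2^{s'}+s)\le C2^{s/4+3s'/4}. \tag{3.3}$$

Decompose $g$ with $a=L2^{-s/2}$ and $f$ with $a=L2^{-s'/2}$, and omit the subscript $N$. On $\Omega_L$ both events in Lemma 3.4 occur. On $[0,N]$ we have $P_rf^\flat\le6L2^{-s'/2}$. Hence the integrand in (3.2) satisfies

$$gfb\le g^\sharp f\,\Pi+g\,(P_rf^\sharp)\,\Pi+6L2^{-s'/2}g\,\Pi+g^\flat b\,(f-P_rf),$$

where functions derived from $g$ are evaluated at $NtU_1$, and those derived from $f$ at $NtU_2$. Denote the integrals of the four terms over $[1/2,1]$ by $E_1,\ldots,E_4$.

The sum of $E_3$ over $s>s_0$ and $s'\le s$ is at most $C$ times the quantity $\mathscr R_N(H_{s_0})$ formed from $F_1,F_3,\ldots,F_m$. By the induction hypothesis it tends to zero as $s_0\to\infty$, uniformly in $N$.

For $E_1$ and $E_2$, integrate first over the independent variables $U_j$. For $G\ge0$ and $1/2\le t\le1$ we have $\int_0^1G(Ntu)\,du\le8A_NG$, and also $A_N(P_rf^\sharp)\le A_Nf^\sharp$. Lemma 3.4 and (3.3) give

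$$\mathbb E\Big(\mathbf 1_{\Omega_L}\sum_N(E_1+E_2)\Big)\le C2^{s/4+3s'/4}\big(2^{-s'/2}\varepsilon_s+2^{-s/2}\varepsilon_{s'}\big).$$

Sum the first term on the right over $s'\le s$ and the second over $s\ge s'$. The results are at most $C2^{s/2}\varepsilon_s$ and $C2^{s'/2}\varepsilon_{s'}$. By (3.1), the sum over all pairs $s'\le s$ is finite.

For $E_4$, let $d\nu(t):=(6L)^{-1}U_1\,g^\flat(NtU_1)\,dt$. The integral of $g^\flat$ over each interval of the partition is at most $2Lr$. So for any interval $I$,

$$\nu(I)\le\frac{2Lr}{6LN}\Big(\frac{N|I|}r+2\Big)\le\max(|I|,1/R).$$

Thus $\nu$ is $1/R$-spread, and its density is at most $H_s$. Neither $\nu$ nor $b$ depends on $U_2$. Theorem 2.1, applied to $f$ with $H=H_s$, yields

$$\mathbb E\Big(U_1\sup_N|E_4|\Big)\le6LH_{s'}^m\Big(\sum_N\mathbb E\,\Theta_N^2\Big)^{1/2}\le CH_{s'}^{m+1}2^sR^{-1/8}=C2^{-s}.$$

This too is summable over all pairs $s'\le s$.

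Consequently the double series $\sum_{s'\le s}\sup_N(E_1+E_2+|E_4|)$ converges almost surely on $\Omega_L$. Its part with $s>s_0$ therefore tends to zero as $s_0\to\infty$, which completes the induction. □

**Proof of Theorem 3.1.** Suppose first that all the sequences are bounded by $K$, and condition on them. Put

$$\xi_n:=\prod_jX^{(j)}_{\lfloor nU_j\rfloor}-\prod_j\overline\mu_n^{(j)}=\sum_{j=1}^m\Big(\prod_{i<j}X^{(i)}_{\lfloor nU_i\rfloor}\Big)\big(X^{(j)}_{\lfloor nU_j\rfloor}-\overline\mu_n^{(j)}\big)\prod_{i>j}\overline\mu_n^{(i)}.$$

Terms with different $j$ are orthogonal, even for different $n$. Conditioning the $j$th terms on $U_1,\ldots,U_{j-1}$, we see that for $I\subset(N/2,N]$ the second moment of $N^{-1}\sum_{n\in I}\xi_n$ is at most $K^{2m-2}\sum_j\rho_N(X^{(j)})^2$. By Theorem 2.2 this is summable over $N$ for almost all data. Lemma 3.3 and Birkhoff's theorem give the assertion.

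In general, put $F_j(y):=\sum_{|i|\le1}|X^{(j)}_{\lfloor y+V\rfloor+i}|$. These processes satisfy the conditions of Lemma 3.5, and $|X^{(j)}_{\lfloor nU_j\rfloor}|\le F_j(yU_j)$ for $n-1\le y\le n$. Replace each $X_k^{(j)}$ by $X_k^{(j)}\mathbf 1\{|X_k^{(j)}|\le K\}$. Summing over dyadic blocks, we find that this changes the $M$th average by at most $4\sup_N\mathscr R_N(K)+o(1)$.

As $K\to\infty$, the supremum tends to zero by Lemma 3.5. The Birkhoff limits of the truncated sequences tend to $\overline\mu_\infty^{(j)}$ by dominated convergence for conditional expectations. The theorem follows. □

The counterexample is a sum of independent blocks. Each block consists of two random multiplicative cascades of the kind studied in [15], and their product is estimated by the first and second moment method for percolation on trees; *cf.* [18]. The point of the construction is to link the parameters of the two cascades through common random labels. As a result, the rare peaks of the product have a height proportional to the distance between the two places sampled.

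**Lemma 3.6.** *Let $p\in\mathbb N$ and $B\in\mathbb D$, with $B\ge4$ and $J:=B^p\le2^{B/2}$. There is a jointly stationary pair of nonnegative sequences $f^+,f^-$, with mean 1 and bounded by $2^{(p+2)BJ}$, such that for distinct $u,v\in(0,1]$,*

$$\mathbb P\Big\{\sup_M\frac1M\sum_{n=1}^Mf^+_{\lfloor nu\rfloor}f^-_{\lfloor nv\rfloor}\ge cJ\Big\}\ge c\,16^{-p}\qquad\text{if }B\ge B_0.$$

*Here $c>0$ and $B_0$ depend only on $u$ and $v$.*

**Proof.** *The scales.* For $0\le k<J$ and $0\le q\le p$, let $k_q:=B^{p-q}\lfloor k/B^{p-q}\rfloor$. Thus $k_q$ keeps the first $q$ digits of $k$ in base $B$, with $k_0=0$ and $k_p=k$.

For $k\ge1$ put $\Delta_k:=B^{p-q+1}$, where $q$ is the least index with $k_q\ne(k-1)_q$. A given $q$ arises for at most $B^q$ values of $k$, so $\sum_k\Delta_k\le pBJ$. Set

$$z_k:=J+\Delta_1+\cdots+\Delta_k,\qquad Q:=4^{z_{J-1}},\qquad L_k:=JQ4^{-z_k},\qquad L_{-1}:=Q.$$

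The $L_k$ form a decreasing sequence in $\mathbb D$. For $0\le x<J$, the integer intervals $[i2^xQ,(i+1)2^xQ)$, $i\in\mathbb Z$, are the *blocks of level $x$*. Blocks of level 0 are called *cells*. The intervals $[iL_k,(i+1)L_k)$ are the *pieces of order $k$*.

*The labels.* Give every block $p$ labels, all labels being independent and uniform on $\{0,1\}$. For a given cell, let $\tau_q(x)$ be the $q$th label of the block of level $x$ that contains it. Define the functions of this cell by

$$a(k):=\sum_{q=1}^p(k_q-k_{q-1})\,\tau_q(k_q),\qquad d^\pm(k):=z_k\pm a(k),\qquad d^\pm(-1):=0.$$

Clearly $0\le a(k)\le k$. The terms of $a(k)$ and $a(k-1)$ that precede the first differing digit coincide, and in both cases the remaining terms add up to a number in $[0,\Delta_k)$. Hence $|a(k)-a(k-1)|\le\Delta_k$. It follows that $d^+$ and $d^-$ are nondecreasing, and both are at most $(p+2)BJ$.

Call an ordered pair of cells *good of level $j$* if:

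1. the cells lie in different blocks of level $j$ but in the same block of level $j+1<J$;
2. the last digit of $j$ satisfies $j-j_{p-1}\ge B/2$;
3. $\tau_q(j_q)=1$ and $\tau'_q(j_q)=0$ for all $q$, where primes refer to the second cell.

Given the first two conditions, the third has probability $4^{-p}$.

For a good pair, $a(j)-a'(j)=j$, and $a(k)-a'(k)\le k$ for $k<j$. If $k>j$, let $q$ be the least index with $k_q\ne j_q$. Then $k_q,\ldots,k_p$ exceed $j$, so the labels of the two cells at these levels agree. Hence $a(k)-a'(k)=j_{q-1}\le j-B/2$.

From now on take $d^+$ from the first cell and $d^-$ from the second. Since $L_k2^{d^+(k)+d^-(k)}=JQ2^{a(k)-a'(k)}$ for $k\ge0$, and $J\le2^{B/2}$, we obtain

$$L_j2^{d^+(j)+d^-(j)}=JQ2^j,\qquad\sum_{k=-1}^{J-1}L_k2^{d^+(k)+d^-(k)}\le4JQ2^j. \tag{3.4}$$

*The cascades.* Given the labels, for each sign and each $0\le k<J$, put a mark of that sign on every piece of order $k$ with probability $2^{d^\pm(k-1)-d^\pm(k)}$. Here $d^\pm$ belongs to the cell containing the piece, and all marks are independent. Let $g_y^\pm:=2^{d^\pm(J-1)}$ if all these $J$ pieces containing $y$ have a mark of that sign, and $g_y^\pm:=0$ otherwise.

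Conditionally on the labels, $g^+$ and $g^-$ are independent and $\mathbb Eg_y^\pm=1$. If $y$ and $y'$ lie in one cell and $k\ge-1$ is the largest order of a piece containing both, then

$$\mathbb E\big(g_y^\pm g_{y'}^\pm\big)=2^{d^\pm(k)}. \tag{3.5}$$

Let $h$ be independent of everything so far and uniform on $\{0,\ldots,2^JQ-1\}$. The pair $f_y^\pm:=g_{h+y}^\pm$ is stationary and has the stated mean and bound.

*The time windows.* Fix $u\ne v$ and let $D:=\lceil3/\min(u,v)\rceil$. For $t\in\mathbb N$ consider the integers $n\in[DtQ,DtQ+Q)$. Each of the positions $h+\lfloor nu\rfloor$ and $h+\lfloor nv\rfloor$ changes its cell at most once in this window. So there is a subinterval $I_t$, determined by $h$ and containing at least $Q/3$ integers, on which both cells are constant. Put

$$S_t:=\sum_{n\in I_t}f^+_{\lfloor nu\rfloor}f^-_{\lfloor nv\rfloor}.$$

For each sign, different windows use different cells. Hence the $S_t$ are independent given $h$ and the labels. Call $t$ *good* if its pair of cells is good of some level $j<x(t)$, where $x(t)$ is the least integer with $2^{x(t)}\ge2(D+1)t$.

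Let $\mathscr T$ be the set of $t$ with $x(t)<J$ and $x(t)\bmod B\ge3B/4$. For large $B$ we have $\Sigma:=\sum_{t\in\mathscr T}1/t\ge cJ$.

Let $t\in\mathscr T$. Both positions lie in $[h,h+(D+1)tQ)$, and with probability at least $1/2$ this interval is contained in one block of level $x(t)$. The positions are at least $DtQ|u-v|-1$ apart. So in that case condition 1 holds for some $j$ with $x(t)-C\le j<x(t)$, and condition 2 follows if $B$ is large. Therefore $t$ is good with probability at least $4^{-p}/2$, and then $ct\le2^j\le Ct$. Since the sum in the next display never exceeds $\Sigma$,

$$\mathbb P\Big\{\sum_{t\in\mathscr T\text{ good}}\frac1t\ge4^{-p-1}\Sigma\Big\}\ge4^{-p-1}. \tag{3.6}$$

*The peaks.* Condition on $h$ and the labels, and let $t\in\mathscr T$ be good of level $j$. Then $\mathbb ES_t\ge Q/3$. If two times $n,n'$ lead to the same piece of order $k$ for either sign, then $|n-n'|<L_k/\min(u,v)$. By (3.5), the monotonicity of $d^\pm$ and (3.4),

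$$\mathbb ES_t^2\le CQ\sum_{k\ge-1}L_k2^{d^+(k)+d^-(k)}\le CQ^2J2^j.$$

As $n$ runs through $I_t$, the two positions visit at most $CQ/L_j$ pairs of pieces of order $j$. If $S_t>0$, one of these pairs has all the required marks of orders $0,\ldots,j$. By (3.4) again,

$$\mathbb P\{S_t>0\}\le\frac{CQ}{L_j}\,2^{-d^+(j)-d^-(j)}=\frac C{J2^j}.$$

So for a small $c_0>0$, the event $\{S_t\le c_0QJ2^j\}$ contributes at most $Q/6$ to $\mathbb ES_t$. The Cauchy–Schwarz inequality now gives

$$\mathbb P\{S_t>c_0QJ2^j\}\ge\frac{(Q/6)^2}{\mathbb ES_t^2}\ge\frac c{Jt}.$$

When this event occurs, the average with $M=(D+1)tQ$ is at least $cJ$. On the event in (3.6), these conditionally independent events have probabilities adding up to at least $c4^{-p}$. At least one of them then occurs with conditional probability at least $c4^{-p}$. Together with (3.6), this proves the lemma. □

**Proof of Theorem 3.2.** For $l\ge16$ take independent pairs $f^{\pm,l}$ from Lemma 3.6, with $B_l=2^l$, $p_l=\lfloor\log_{16}l\rfloor$ and $J_l=2^{lp_l}$. Put

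$$Z^l_k:=lJ_l^{-1/2}\big(f_k^{+,l}+f_k^{-,l}\big),\qquad X_k:=1+\sum_{l\ge16}Z_k^l.$$

For $0<\gamma<1/2$ the function $\Lambda(x):=x\log^\gamma(e+x)$ is convex and vanishes at zero. Hence

$$\mathbb E\Lambda(X_0-1)\le\sum_l2^{-l}\,\mathbb E\Lambda(2^lZ_0^l)\le C\sum_ll\,(p_l+2)^\gamma\,2^{l\{\gamma-p_l(1/2-\gamma)\}},$$

and the last series converges because $p_l\to\infty$.

Fix $u\ne v$. The events of Lemma 3.6 for different $l$ are independent, and $\sum_l16^{-p_l}\ge\sum_l1/l=\infty$. Almost surely, infinitely many of them occur. On the $l$th event, some average of $X_{\lfloor nu\rfloor}X_{\lfloor nv\rfloor}$ is at least $cl^2$. This proves the divergence for $m=2$, and further factors only increase the product because $X_k\ge1$.

Finally, the distribution of $\{X_k\}$ is a mixture of stationary ergodic distributions. By Fubini's theorem, almost every component retains the divergence and the moment conditions for all rational $\gamma<1/2$. □

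## 4. Bootstrap samples

In this section $\{X_k\}$ is stationary and ergodic, with marginal distribution $\pi$. The first result says that rows of a fixed length sample the product distribution.

**Theorem 4.1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be continuous, and suppose that $|\Phi(x_1,\ldots,x_m)|\le\prod_jw(x_j)$ for a Borel function $w\ge1$ with $\mathbb E\big(w(X_0)(\log w(X_0))^{1/2}\big)<\infty$. Then*

$$\frac1M\sum_{n=1}^M\Phi(\mathbf Y_n(m))\xrightarrow{\text{a.s.}}\int\Phi\,d\pi^{\otimes m}.$$

For ordinary $U$-statistics, which average over all $m$-tuples of the observations, the condition $\mathbb Ew(X_0)<\infty$ is enough [1]. By Theorem 3.2 it is not enough here.

Next we allow arbitrary sample sizes $m_n\in\mathbb N$, including $m_n=n$. Let $\mathbb E^*$ denote conditional expectation given the data. With fresh random numbers for each $n$, the following statement would be the strong law for independent bounded variables.

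**Theorem 4.2.** *Let $\Phi_n:\mathbb R^{m_n}\to[-1,1]$ be Borel functions, which may depend measurably on the data. Suppose that either*

(i) *$X_0$ takes finitely many values, or*

(ii) *$X_0\in L^{2,1}$, that is, $\int_0^\infty\mathbb P\{|X_0|>x\}^{1/2}dx<\infty$, and $\Phi_n$ is Lipschitz in its $j$th argument with constant $L_{n,j}$, where $\sup_n\sum_jL_{n,j}^2<\infty$.*

*Then*

$$\frac1M\sum_{n=1}^M\Big\{\Phi_n(\mathbf Y_n(m_n))-\mathbb E^*\Phi_n(\mathbf Y_n(m_n))\Big\}\xrightarrow{\text{a.s.}}0.$$

Some restriction of this kind is necessary. If the observations are distinct, a row and the data together determine $\lfloor nU_1\rfloor$, and the conclusion fails for the statistic $\mathbf 1\{\lfloor nU_1\rfloor<n/2\}$.

As an application, one list of random numbers and one bootstrap mean $\mu_n^\star:=m_n^{-1}\sum_{j\le m_n}X_{\lfloor nU_j\rfloor}$ for each $n$ suffice to recover the limiting bootstrap distribution.

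**Theorem 4.3.** *If $X_0\in L^{2,1}$ and $m_n\to\infty$, then almost surely the empirical distribution of the numbers $\sqrt{m_n}\,(\mu_n^\star-\overline\mu_n)$, $n\le M$, converges weakly to the normal distribution with mean 0 and variance $\operatorname{Var}(X_0)$.*

**Proof of Theorem 4.1.** Apply Theorem 3.1 to the sequences $\mathbf 1\{X_k\le x_j\}$ with rational $x_j$. It follows that the empirical distribution of the rows converges weakly to $\pi^{\otimes m}$ almost surely. This proves the theorem for $\Phi_K:=\max(-K^m,\min(\Phi,K^m))$. Moreover,

$$|\Phi-\Phi_K|\le\prod_jw(x_j)-\prod_jw(x_j)\mathbf 1\{w(x_j)\le K\}.$$

By Theorem 3.1 the averages of the right side converge to its integral, and this integral tends to zero as $K\to\infty$. □

**Proof of Theorem 4.2.** The argument is a version of the tensorization of maximal correlation [21]. Fix the data. The $j$th martingale difference of $\Phi_n(\mathbf Y_n(m_n))$ with respect to $U_1,U_2,\ldots$ has the form $\varphi_{n,j}(X_{\lfloor nU_j\rfloor})$. Here $\varphi_{n,j}(x)$ is obtained by setting the $j$th argument equal to $x$, integrating out the later arguments and centring. It depends on $U_1,\ldots,U_{j-1}$, and it vanishes for $j>m_n$.

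For $I\subset(N/2,N]$, the variance of $N^{-1}\sum_{n\in I}\Phi_n(\mathbf Y_n(m_n))$ equals $\sum_j\mathbb E^*v_j$, where $v_j$ is the variance with respect to $U_j$ of

$$\frac1N\sum_{n\in I}\varphi_{n,j}(X_{\lfloor nU_j\rfloor}).$$

By Lemma 3.3, it suffices to bound $\sum_j\mathbb E^*v_j$, uniformly in $I$, by a quantity that is summable over $N$.

(i) Expand $\varphi_{n,j}$ in the indicators of the values $x$ of positive probability. The Cauchy–Schwarz inequality gives

$$v_j\le\Big(\sum_x\rho_N(\mathbf 1\{X=x\})^2\Big)\,\frac1N\sum_{n\in I}\sum_x\varphi_{n,j}(x)^2.$$

For all large $n$, every such value has relative frequency at least some $\eta>0$ among the first $n$ observations. Since $|\Phi_n|\le1$, this gives $\sum_j\sum_x\mathbb E^*\varphi_{n,j}(x)^2\le1/\eta$. Thus, for large $N$,

$$\sum_j\mathbb E^*v_j\le\eta^{-1}\sum_x\rho_N(\mathbf 1\{X=x\})^2,$$

which is almost surely summable by Theorem 2.2.

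(ii) The function $\varphi_{n,j}$ has Lipschitz constant $L_{n,j}$, and

$$\varphi_{n,j}(y)=\varphi_{n,j}(0)+\int\varphi_{n,j}'(x)\big(\mathbf 1\{y>x\}-\mathbf 1\{0>x\}\big)\,dx.$$

Put $\zeta_N:=\int\rho_N(\mathbf 1\{X>x\})\,dx$. By Minkowski's inequality, $v_j\le\zeta_N^2N^{-1}\sum_{n\in I}L_{n,j}^2$, so $\sum_jv_j\le C\zeta_N^2$. By Minkowski's inequality again and Theorem 2.2,

$$\Big(\sum_{N\ge2}\mathbb E\,\zeta_N^2\Big)^{1/2}\le C\int\big(\mathbb P\{X_0>x\}\,\mathbb P\{X_0\le x\}\big)^{1/2}dx<\infty.\qquad\square$$

**Proof of Theorem 4.3.** The assumption implies $\mathbb EX_0^2<\infty$. By Birkhoff's theorem the sample variances tend to $\operatorname{Var}(X_0)$, and for every $K\in\mathbb N$,

$$n^{-1}\sum_{k<n}X_k^2\mathbf 1\{|X_k|>K\}\to\mathbb E\big(X_0^2\mathbf 1\{|X_0|>K\}\big).$$

Hence Lindeberg's condition holds for almost all data, and the conditional distribution of $W_n:=\sqrt{m_n}(\mu_n^\star-\overline\mu_n)$ tends to the stated normal law.

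If $\varphi:\mathbb R\to[-1,1]$ is Lipschitz, then $\Phi_n:=\varphi(W_n)$ satisfies condition (ii) of Theorem 4.2 with $L_{n,j}=O(m_n^{-1/2})$. It remains to apply that theorem to a countable family of such $\varphi$ that determines weak convergence. □

## 5. Remarks and conjectures

Theorems 3.1 and 3.2 identify the critical power of the logarithm, but not the exact Orlicz class. Lemma 3.6 obtains $J$ useful time scales from a logarithmic height of order $pJ^{1+1/p}$, while the proof of Lemma 3.5 only requires a height of order $J$. We do not know whether the condition in Theorem 3.1 can be weakened by a factor such as a power of $\log\log|X_0|$.

Before the passage to an ergodic component, the example diverges for every fixed pair of distinct slopes in $(0,1]$. The component can therefore be chosen to diverge also for $(u,v)=(1/2,1)$. With $X_k':=X_k+X_{k+1}$, the averages $M^{-1}\sum_{n\le M}X_n'X_{2n}'$ are then unbounded. So the failure of Bourgain's theorem in $L^1$, found in [3], persists in $L(\log L)^\gamma$ for every $\gamma<1/2$. Our positive result gives nothing for a prescribed pair of slopes.

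We expect that a finite variance is sufficient in Theorem 4.3. The space $L^{2,1}$ enters only because Lipschitz functions are written as integrals of indicators.

Finally, the rarefied averages in [8] use the indices $\lfloor\lfloor n^\alpha\rfloor U_j\rfloor$. We conjecture that for $\alpha>1$, (1.1) holds with these indices for every $m$ as soon as $\mathbb E|X_0|^p<\infty$ for some $p>1$. The proof of Theorem 3.1 dominates a sum by an integral, and this step is no longer available when the times are sparse.
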